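# Tight convergence rates for the price of anarchy in atomic congestion games with polynomial costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the price of anarchy (PoA) of atomic congestion games converges to 1 as the total demand $T$ grows. The network and the cost functions are fixed, and the latter are non-decreasing polynomials with degrees between $\alpha$ and $\beta\ge1$. Let $d_{max}$ be the largest demand of an individual. However the demand is spread over the origin-destination pairs, the PoA of pure, mixed and coarse correlated equilibria is
$$1+O\big(T^{-(\alpha+1)/\beta^2}+d_{max}\,T^{-(\alpha+1)/(\beta+1)}\big),$$
and both exponents are best possible when $\alpha<\beta$. This answers an open question of Wu, Möhring, Ren and Xu. When all degrees equal $\beta$, we improve their rates to $T^{-2}+(d_{max}/T)^{1+1/\beta}$ for pure and $T^{-2}+d_{max}/T$ for mixed Nash equilibria. All these rates follow from one theorem, for which we give matching lower bounds when $d_{max}\geq 1$. We also prove a tail bound for the random inefficiency of mixed Nash equilibria.

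**Keywords:** atomic congestion games, pure and mixed Nash equilibria, price of anarchy, convergence rates

## 1 Introduction

The price of anarchy (PoA, [13]) compares the cost of a worst equilibrium with the cost of a social optimum. Its classical bounds for congestion games range over all networks and all demands. A transportation network, however, is fixed, and its demand is often high. For non-atomic games with polynomial cost functions, the PoA of a fixed network tends to 1 as the total demand $T$ grows [7, 18].

In atomic games every user sends an unsplittable demand along one path. Wu, Möhring, Ren and Xu [20] showed that the PoA still tends to 1 if the maximum individual demand $d_{max}$ is bounded. They obtained rates in two situations: when all cost functions have the same degree, and, for pure equilibria, when every origin-destination (O/D) pair carries a constant fraction of $T$. They left open a rate for arbitrary degrees and arbitrary demand growth. The difficulty is that an O/D pair with a vanishing share of the demand may cause most of the cost, so that the game has no single scale.

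This raises two questions. What is the rate in general, and how large may the individual demands be?

### 1.1 Our contribution

We answer both questions for fixed networks with fixed non-decreasing polynomial cost functions. Let $\alpha$ and $\beta\ge 1$ be the smallest and the largest degree.

Theorem 3.1 bounds the PoA of non-atomic, pure, mixed and coarse correlated equilibria in terms of $T$, $d_{max}$ and an *effective demand* $D$. It requires only that some O/D pair has demand at least 1. The table compares its consequences with Theorems 3.1–3.3 of [20]. Each entry is the order of an upper bound on $\mathrm{PoA}-1$.

| Setting | [20] | This paper |
|---|---|---|
| same degree, pure | $T^{-1}+(d_{max}/T)^{1/2}$ | $T^{-2}+(d_{max}/T)^{1+1/\beta}$ |
| same degree, mixed | $T^{-1}+(d_{max}/T)^{1/6}$ | $T^{-2}+d_{max}/T$ |
| any degrees, bounded $d_{max}$, all O/D demands $\Theta(T)$ | $T^{-1/(2\beta)}$, pure only | $T^{-1/\beta}$, pure and mixed |
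| any degrees, bounded $d_{max}$, any demands | $o(1)$ | $T^{-(\alpha+1)/\max\{\beta^2,\beta+1\}}$, pure and mixed |

Moreover, $d_{max}$ need not be bounded. The condition $d_{max}=o(T^{(\alpha+1)/(\beta+1)})$ suffices for convergence, and it cannot be relaxed to $O(\cdot)$.

Theorem 3.2 shows that the non-atomic, pure and mixed bounds of Theorem 3.1 are tight up to constant factors, for every set of degrees and throughout the range $1\le d_{max}\le D$. In particular, no exponent in the last column can be improved (with $\alpha<\beta$ in the last two rows). The lower bounds use weighted games.

Our main tool is Lemma 3.2. It shows for *every* flow that its excess total cost and its excess Beckmann potential agree up to constant factors and a small additive error. The lemma treats all scales at once and replaces the asymptotic decomposition used in [20].

### 1.2 Related work

#### 1.2.1 Existence of equilibria and worst-case bounds

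Unweighted atomic games have pure Nash equilibria [15]. Weighted games need not have them, but mixed Nash equilibria always exist. Worst-case bounds on the PoA are due to [17] for non-atomic games and to [1, 6] for atomic games, among others. The smoothness argument [16] extends such bounds to coarse correlated equilibria. We use its deviation inequality for Lemma 3.1c and Lemma 3.3a.

#### 1.2.2 Convergence of the price of anarchy

Colini-Baldeschi et al. [7] proved power-law rates for non-atomic games with polynomial costs and fixed demand proportions. We borrow their classification of arcs by degree and their two-arc network with monomial costs (Example 3.1). Wu et al. [18] proved non-atomic convergence for arbitrary demand growth. They also obtained the rate $o(T^{-\beta})$ for BPR functions of a common degree. For that special class, their non-atomic bound is stronger than our general one when $\beta\geq2$.

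For atomic games with bounded total demand, Feldman et al. [10] showed that the worst-case bounds approach the non-atomic ones, at rate $O(1/n)$ for $n$ equal players and Lipschitz costs. Our term linear in $d_{max}$ is of the same nature. Cominetti et al. [8] showed that equilibrium flows converge, at rate $O(\sqrt{d_{max}})$ when the cost functions have positive derivatives.

The rates in [20] come from viewing an atomic equilibrium as an approximate non-atomic one and applying a square-root estimate of [19]. Cheng and Jiang [5] recently showed that a square-root loss is unavoidable for approximate equilibria if the constants must not depend on the network. We avoid it by using that the network is fixed. For this we decompose differences of flows into sign-compatible directions. This device goes back to Rockafellar [14] and is standard in proximity theorems of integer programming [9, 12].

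### 1.3 Outline of the paper

Section 2 introduces the model and the effective demand. Section 3.1 presents the upper bounds, Section 3.2 the lower bounds, and Section 3.3 the resulting rates in terms of $T$. Section 4 gives a summary. The proofs of the lemmas are in the Appendix.

## 2 Model and Preliminaries

### 2.1 Atomic and non-atomic congestion games

We use the notation of [20]. A game has a finite set $A$ of arcs and a finite set $\mathcal K$ of O/D pairs. Each $k\in\mathcal K$ has a non-empty set $\mathcal P_k$ of paths, which are non-empty subsets of $A$. We write $\mathcal P$ for the disjoint union of the $\mathcal P_k$. The upper bounds use no further network structure.

The cost function $\tau_a$ of arc $a$ is a polynomial of degree $\beta_a$ that is non-decreasing on $[0,\infty)$ and positive on $(0,\infty)$. Negative coefficients are allowed. We put
$$\mathcal B=\{\beta_a:a\in A\},\qquad \alpha=\min\mathcal B,\qquad \beta=\max\mathcal B .$$
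We assume $\beta\ge1$, since otherwise all equilibria are optimal.

Each O/D pair $k$ has finitely many agents $i$ with demands $d_{k,i}>0$. We put $d_k=\sum_i d_{k,i}$, $T=\sum_k d_k$ and $d_{max}=\max d_{k,i}$.

The arcs, paths and cost functions are fixed, while the agents and their demands vary. We write $U\lesssim V$ if $U\le MV$ for a constant $M>0$ that depends only on the fixed data. We write $U\asymp V$ if $U\lesssim V\lesssim U$. The value of $M$ may change from line to line.

### 2.2 Flows, equilibria and the price of anarchy

A *non-atomic flow* is a vector $f=(f_p)_{p\in\mathcal P}\ge0$ with $\sum_{p\in\mathcal P_k}f_p=d_k$ for all $k$. It is *atomic* if it arises by assigning each agent to one path $p_{k,i}\in\mathcal P_k$. We put $f_a=\sum_{p\ni a}f_p$ and $\tau_p(f)=\sum_{a\in p}\tau_a(f_a)$. The *total cost* and the *Beckmann potential* are
$$C(f)=\sum_{a}f_a\tau_a(f_a),\qquad \Phi(f)=\sum_a\Phi_a(f_a),\quad\text{where }\Phi_a(u)=\int_0^u\tau_a(x)\,dx .$$
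Let $C^*_{nat}\le C^*_{at}$ be the minimum costs of non-atomic and atomic flows.

A *non-atomic Nash equilibrium* (NE) uses only cheapest paths. These flows are the minimizers of the convex function $\Phi$, and they all have the same cost [2]. We fix one of them, call it $y$, and put
$$\Psi(f)=\Phi(f)-\Phi(y)\ge0 .$$

A *coarse correlated equilibrium* (CCE) is a random assignment of agents to paths in which no agent can lower its expected cost by always taking one fixed path. Its random flow $f$ therefore satisfies
$$\mathbb E\,\tau_{p_{k,i}}(f)\le\sum_{a\in p}\mathbb E\,\tau_a(f_a+d_{k,i})\qquad\text{for all }k,\ i\text{ and }p\in\mathcal P_k. \tag{2.1}$$
A CCE is a *mixed NE* if the agents choose independently, and an *atomic (pure) NE* if it is deterministic.

Let $\rho_{nat}=C(y)/C^*_{nat}$. Let $\rho_{at}\le\rho_{mix}\le\rho_{cce}$ be the largest values of $\mathbb E\,C(f)/C^*_{at}$ over atomic NE, mixed NE and CCE, respectively. Statements about $\rho_{at}$ presuppose that an atomic NE exists. The *random PoA* of a mixed NE flow $f$ is $\rho(f)=C(f)/C^*_{at}$.

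### 2.3 The effective demand

The *degree* of a path is the largest degree of its arcs. Let $\lambda_k$ be the smallest degree of a path in $\mathcal P_k$, and let $\lambda=\max_k\lambda_k$. Arcs and paths of degree at most $\lambda$ are called *tight*.

**Definition 2.1.** The *effective demand* $D$ and the *cost scale* $S$ are
$$D=\max_{k\in\mathcal K}d_k^{(\lambda_k+1)/(\lambda+1)},\qquad S=D^{\lambda+1}=\max_{k\in\mathcal K} d_k^{\lambda_k+1}.$$

We assume throughout that $D\ge1$, which holds whenever $T\ge|\mathcal K|$. Then
$$D\le T\le|\mathcal K|\,D^{(\lambda+1)/(\alpha+1)}. \tag{2.2}$$
For each $r\in\mathcal B$ with $r\le\lambda$, we define the *load scale*
$$L_r=\min\{T,\;S^{1/(r+1)}\}.$$
It bounds the order of the equilibrium load on arcs of degree $r$. The definition gives directly:
$$L_r\ge L_\lambda=D,\qquad L_r^{r+1}\le S,\qquad L_r\text{ is non-increasing},\qquad L_r^r\text{ and }L_r^{r-1}\ (r\ge1)\text{ are non-decreasing in }r. \tag{2.3}$$

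Our bounds involve three quantities:
$$\varepsilon=\frac1{D^2}+\frac1S\sum_{\substack{r,q\in\mathcal B\\ r<q,\ r\le\lambda}}L_r^{\,r(1+1/q)},\qquad \delta=\frac{d_{max}}{D},\qquad \zeta=\frac{L_\mu^{\mu}}{D^{\lambda}}. \tag{2.4}$$
Here $\mu$ is the largest element of $\mathcal B$ below $\lambda$, and $\zeta=0$ if there is none. Note that $\varepsilon S\ge1$. This follows from the first term if $\lambda\ge1$, and from the pair $(r,q)=(0,\beta)$ if $\lambda=0$.

## 3 Convergence results for the PoAs

### 3.1 Upper bounds for polynomial cost functions of arbitrary degrees

**Theorem 3.1.** *Fix arcs, paths and cost functions as in Section 2.1. There is a constant $M$ such that the following statements hold for all agent sets and demands with $D\ge1$.*

*a) $\rho_{nat}\le1+M\varepsilon$.*

*b) $\rho_{mix}\le\rho_{cce}\le1+M(\varepsilon+\delta)$. The same bound holds for $C(\mathbb Ef)/C^*_{nat}$, for every CCE flow $f$.*

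*c) If an atomic NE exists, then $\rho_{at}\le1+M\big(\varepsilon+\delta^{1+1/\lambda}+\min\{\delta,\zeta\}\big)$.*

*d) For every mixed NE flow $f$ and every $s\ge1$, the event $\rho(f)\le1+M(\varepsilon+s^{\beta+1}\delta)$ has probability at least $1-2(|A|+1)e^{-s}$.*

*When $\lambda=0$, the terms containing $\delta$ are omitted in b) and c). All bounds remain valid when $C^*_{at}$ is replaced by $C^*_{nat}$.*

We prove Theorem 3.1 with three lemmas. The first one collects the orders of magnitude of loads and costs; see Appendix A.2.

**Lemma 3.1.**

*a) $C^*_{nat}\asymp C^*_{at}\asymp S$.*

*b) Every tight arc has $y_a\lesssim L_{\beta_a}$. Every arc has $\tau_a(y_a)\lesssim L_r^r\le D^\lambda$, where $r=\min\{\beta_a,\lambda\}$.*

*c) Every CCE flow $f$ has $\mathbb E\,C(f)\lesssim S$. Moreover, $\mathbb E(1+f_a)^j\lesssim L_{\beta_a}^j$ for all tight arcs $a$ and $0\le j\le\beta_a+1$.*

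*d) There is a non-atomic flow $h$ that uses only tight paths, has $h_a\lesssim L_{\beta_a}$ on all tight arcs, and satisfies $\Psi(h)\lesssim\varepsilon S$.*

If all cost functions are monomials of degree $q$, then $C=(q+1)\Phi$. For different degrees there is no such identity. However, a difference of two flows splits into directions from a fixed finite set, and each direction changes the load on arcs up to some top degree $q$. Along that direction $C$ behaves like $(q+1)\Phi$, and the curvature of a top-degree arc absorbs the error caused by the lower degrees. This yields the next lemma; see Appendix A.3.

**Lemma 3.2.** *Every non-atomic flow $f$ satisfies*
$$\tfrac12\Psi(f)-M\varepsilon S\ \le\ C(f)-C(y)\ \le\ (\beta+2)\Psi(f)+M\varepsilon S .$$

It remains to show that equilibria nearly minimize $\Phi$; see Appendix A.4.

**Lemma 3.3.**

*a) Every CCE flow has $\mathbb E\,\Psi(f)\lesssim(\varepsilon+\delta)S$. If $\lambda=0$, then $\mathbb E\,\Psi(f)\lesssim\varepsilon S$.*

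*b) If $\lambda\ge1$, then every atomic NE flow has $\Psi(f)\lesssim(\varepsilon+\delta^{1+1/\lambda}+\min\{\delta,\zeta\})S$.*

*c) For $s\ge1$, every mixed NE flow has $\Psi(f)\lesssim(\varepsilon+s^{\beta+1}\delta)S$ with probability at least $1-2(|A|+1)e^{-s}$.*

**Proof of Theorem 3.1.** The left inequality of Lemma 3.2, applied to a non-atomic optimum, gives $C(y)-C^*_{nat}\lesssim\varepsilon S$. The right inequality then gives
$$C(f)-C^*_{nat}\lesssim\Psi(f)+\varepsilon S\qquad\text{for every flow }f.$$
We divide by $C^*_{nat}\asymp S$. Then a) is the case $f=y$, and b)–d) follow from Lemma 3.3 and $C^*_{at}\ge C^*_{nat}$. For the expected flow we use that $\Psi(\mathbb Ef)\le\mathbb E\,\Psi(f)$ by convexity. $\square$

### 3.2 Matching lower bounds

Every term in Theorem 3.1a–c is needed. By (2.2), the range of $D_0$ and $T_0$ below covers all possible pairs $(D,T)$ up to constant factors.

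**Theorem 3.2.** *Let $\mathcal B$ be a finite set of non-negative integers with minimum $\alpha$, and let $\lambda\in\mathcal B$, $\lambda\ge1$. There is a network with these parameters $\mathcal B$ and $\lambda$, whose cost functions have non-negative coefficients, and which has the following property. Whenever*
$$1\le w\le D_0\le T_0\le D_0^{(\lambda+1)/(\alpha+1)},$$
*there are agents with $d_{max}=w$, $D\asymp D_0$ and $T\asymp T_0$ such that an atomic NE exists and*
$$\rho_{nat}-1\gtrsim\varepsilon,\qquad \rho_{mix}-1\gtrsim\varepsilon+\delta,\qquad \rho_{at}-1\gtrsim\varepsilon+\delta^{1+1/\lambda}+\min\{\delta,\zeta\}.$$

The network is a disjoint union of the following examples. In them, we compute $S,L_r,\varepsilon,\delta,\zeta$ from $D_0$, $T_0$ and $w$. This changes these quantities only by constant factors.

In Examples 3.1 and 3.2 we compare a non-atomic NE with a second flow. We cut the demand into agents of size at most $w$ so that both flows are atomic. The first flow is then also an atomic NE, since the cost functions are non-decreasing.

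**Example 3.1 (two degrees).** Let $r<q$ and $N\ge1$. Two parallel arcs have costs $x^r$ and $x^q$, and the demand is $N+m$ with $m=N^{r/q}\le N$. The flow $(N,m)$ is a non-atomic NE. Moving $\theta m$ units from the second arc to the first saves at least
$$\theta\big[(q+1)(1-\theta)^q-(r+1)(1+\theta)^r\big]m^{q+1}.$$
For a small constant $\theta>0$, this is $\gtrsim N^{r(1+1/q)}$.

**Example 3.2 (lower-order terms).** Two parallel arcs have costs $(x+1)^\lambda$ and $x^\lambda$, and the demand is $2D_0+1$. The flow $(D_0,D_0+1)$ is a non-atomic NE. Let $F(\theta)$ be the cost of the flow $(D_0+\theta,D_0+1-\theta)$. Then $F'(0)=-\lambda(D_0+1)^{\lambda-1}$, and $F''\lesssim D_0^{\lambda-1}$ on $[0,1]$. Hence a small constant $\theta$ saves $\gtrsim D_0^{\lambda-1}=S/D_0^{2}$.

**Example 3.3 (randomization).** Two parallel arcs have cost $x^\lambda$. There are $2n$ agents of demand $w$, where $n=\lfloor D_0/w\rfloor$. The balanced flow is an atomic NE. Independent uniform choices form a mixed NE with loads $nw\pm Z$, where $\mathbb EZ^2=nw^2/2$. By the binomial theorem, its expected cost exceeds that of the balanced flow by at least
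$$\lambda(\lambda+1)(nw)^{\lambda-1}\,\mathbb EZ^2\gtrsim wD_0^\lambda=\delta S .$$

The last example uses the familiar idea that two groups block each other's better paths, as in the lower bounds of [1, 6].

**Example 3.4 (a blocked exchange).** Two disjoint *main arcs* $e_1,e_2$ have cost $x^\lambda$. For $i,j\in\{1,2\}$, a *connector* leads from a vertex $o_i$ to the tail of $e_j$, and another one from the head of $e_j$ to a vertex $t_i$. A connector costs $2^{-r-1}x^r$ if $i=j$ and $2^{-r-2}x^r$ if $i\neq j$.

Each O/D pair $(o_i,t_i)$ has two paths and $n$ agents of demand $w$. We put $m=nw$. Further O/D pairs, each with a single arc as its only path, put a fixed load $D_0$ on each main arc and a fixed load $H$ on each connector. Their agents have demands at most $w$. If $H=0$, the pairs for the connectors are omitted.

Let all agents of $(o_i,t_i)$ use $e_i$. The cost of their path is $(D_0+m)^\lambda+((H+m)/2)^r$. After a deviation it would be at least $(D_0+m+w)^\lambda\ge(D_0+m)^\lambda+wD_0^{\lambda-1}$. So this is an atomic NE if
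$$\big((H+m)/2\big)^r\le wD_0^{\lambda-1}. \tag{3.1}$$
If both groups switch paths, the loads of the main arcs do not change. The total cost then drops by
$$2^{-r}\big[(H+m)^{r+1}-H^{r+1}\big]\ge2^{-r}m(H+m)^r .$$
We use two choices of the parameters.

(i) Let $r=\lambda$, $H=0$ and $n=\lfloor\delta^{1/\lambda-1}\rfloor\ge1$. Then $\frac12D_0\delta^{1/\lambda}\le m\le D_0\delta^{1/\lambda}$. Hence (3.1) holds, and the saving is $\gtrsim\delta^{1+1/\lambda}S$.

(ii) Suppose $\lambda>\alpha$, and let $r=\mu$ and $n=\lfloor D_0/w\rfloor$. Put $H=\min\{L_\mu,(wD_0^{\lambda-1})^{1/\mu}\}$ if $\mu\ge1$, and $H=D_0$ if $\mu=0$. Since $w\ge1$ and $\mu\le\lambda-1$, we have in both cases
$$m\le D_0\le H\le L_\mu,\qquad H^\mu=\min\{L_\mu^\mu,\ wD_0^{\lambda-1}\}.$$
Hence (3.1) holds, and the saving is $\gtrsim D_0H^\mu=\min\{\zeta,\delta\}S$.

**Proof of Theorem 3.2.** We take the disjoint union of the following components:

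- Example 3.1 with $N=L_r$, for every pair $r<q$ in $\mathcal B$ with $r\le\lambda$;
- Examples 3.2, 3.3 and 3.4(i);
- Example 3.4(ii), if $\lambda>\alpha$.

The network depends only on $\mathcal B$ and $\lambda$. Its set of degrees is $\mathcal B$, and $\max_k\lambda_k=\lambda$.

Every O/D pair has $d_k\lesssim L_{\lambda_k}$, so $D\lesssim D_0$ and $T\lesssim L_\alpha=T_0$. Example 3.2 gives $D\ge D_0$. We also have $T\ge T_0$, by Example 3.1 with $r=\alpha$ if $\alpha<\lambda$, and by $T_0=D_0$ if $\alpha=\lambda$. Example 3.3 ensures $d_{max}=w$.

Equilibria of the components combine to an equilibrium of the union, and their savings add up. Examples 3.1 and 3.2 contribute $\gtrsim\varepsilon S$ to all three PoAs. Example 3.3 contributes $\gtrsim\delta S$ for mixed NE. Example 3.4 contributes the two remaining terms for atomic NE. Finally, both optimal costs are $\lesssim S$ by Lemma 3.1a. $\square$

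### 3.3 Convergence rates in terms of the total demand

We now eliminate $D$ from the bounds. In this section $T\ge|\mathcal K|$.

**Corollary 3.1 (same degree).** *If all cost functions have degree $\beta\geq 1$, then*
$$\rho_{nat}-1\lesssim\frac1{T^2},\qquad \rho_{at}-1\lesssim\frac1{T^2}+\Big(\frac{d_{max}}T\Big)^{1+1/\beta},\qquad \rho_{cce}-1\lesssim\frac1{T^2}+\frac{d_{max}}T .$$
*None of the exponents can be improved, even with $\rho_{mix}$ in place of $\rho_{cce}$.*

**Proof.** Here $\lambda=\beta$, $D\asymp T$, $\varepsilon=D^{-2}$ and $\zeta=0$. Apply Theorem 3.1, and Theorem 3.2 with $\mathcal B=\{\beta\}$. $\square$

In this case, [20, Theorem 3.2a] bounds the random PoA by $1+O(1/T)+O(\delta^{1/6})$ with failure probability $O(\delta^{1/3})$. Theorem 3.1d with $s=\delta^{-5/(6\beta+6)}$ gives that bound with failure probability $O(\exp(-\delta^{-5/(6\beta+6)}))$.

**Corollary 3.2 (arbitrary degrees).**

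*a) For arbitrary demands,*
$$\rho_{cce}-1\lesssim T^{-(\alpha+1)/\beta^2}+d_{max}\,T^{-(\alpha+1)/(\beta+1)} .$$
*For all $\alpha<\beta$, both exponents are best possible, even for $\rho_{mix}$.*

*b) We have $\rho_{cce}\to1$ if $T\to\infty$ and $d_{max}=o(T^{(\alpha+1)/(\beta+1)})$. For all $\alpha\le\beta$, there is a network in which $\rho_{at}$ stays bounded away from 1 along a sequence with $T\to\infty$ and $d_{max}\asymp T^{(\alpha+1)/(\beta+1)}$.*

*c) If $d_{max}$ is bounded, then $\rho_{cce}=1+O(T^{-(\alpha+1)/\max\{\beta^2,\beta+1\}})$. For all $\alpha<\beta$, some network attains this rate with atomic NE.*

*d) If $d_{max}$ is bounded and $d_k\ge\xi T$ for a constant $\xi>0$ and some $k$ with $\lambda_k=\lambda$, then $\rho_{cce}=1+O(T^{-1/\beta})$. For every $\beta\geq1$, some network attains this rate with atomic NE.*

**Proof.** For $r<q$ we have
$$L_r^{r(1+1/q)}/S\le S^{-(q-r)/(q(r+1))}\le S^{-1/\beta^2}.$$
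Also $D\ge S^{1/(\beta+1)}$ and $2/(\beta+1)\ge1/\beta^2$. Hence $\varepsilon\lesssim S^{-1/\beta^2}$ and $\delta\le d_{max}S^{-1/(\beta+1)}$. Since $S\gtrsim T^{\alpha+1}$ by (2.2), Theorem 3.1b gives the upper bounds in a)–c).

For the lower bounds, apply Theorem 3.2 with $\mathcal B=\{\alpha,\dots,\beta\}$, $\lambda=\beta$ and $T_0=D_0^{(\beta+1)/(\alpha+1)}$. Then $\delta\asymp d_{max}T^{-(\alpha+1)/(\beta+1)}$. If $\alpha<\beta$, the pair $(r,q)=(\beta-1,\beta)$ gives $\varepsilon\gtrsim T^{-(\alpha+1)/\beta^2}$. This proves a). The choice $w=D_0$ proves b). The choice $w=1$ proves c), where for $\beta=1$ we use $\min\{\delta,\zeta\}\asymp T^{-1/2}$.

In d) we have $D=\Theta(T)$ and $L_r\le T$. If $r<q$ and $r\le\lambda$, then $r(1+1/q)\le\lambda+1-1/\beta$, because $r/q\le1-1/\beta$. So $\varepsilon+\delta=O(T^{-1/\beta})$. Example 3.1 with $(r,q)=(\beta-1,\beta)$ and $w=1$ has optimal cost $\lesssim T^\beta$ and saving $\gtrsim T^{\beta-1/\beta}$. $\square$

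The non-convergent Example 3.3 of [20] has $\alpha=1$, $\beta=3$ and $d_{max}\asymp T^{1/2}$. It thus lies exactly at the threshold of Corollary 3.2b.

## 4 Summary

We have bounded the PoA of atomic congestion games with fixed polynomial cost functions for arbitrary degrees and arbitrary demand growth. For $1\le d_{max}\le D$, the non-atomic, pure and mixed bounds are tight for every set of degrees. When constant arcs are allowed and $d_{max}$ is bounded, the worst-case rate is $T^{-1/2}$ for affine costs and $T^{-1/\beta^2}$ for maximum degree $\beta\ge2$.

Some questions remain. Our constants depend on the finite set in Lemma A.2 and are not explicit, unlike those of [20, Theorem 3.1]. Our lower bounds use agents of different sizes, so unweighted games might converge faster in some regimes. We also do not know whether the power $s^{\beta+1}$ in Theorem 3.1d is necessary.

## A Detailed Proofs

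Throughout the Appendix we write $w=d_{max}$, so that $wD^\lambda=\delta S$.

### A.1 Auxiliary estimates

Consider an arc $a$ of degree $q$. Its cost function is non-negative and has a positive leading coefficient. Hence, for $u\ge0$,
$$\tau_a(u)\lesssim(1+u)^q,\qquad u^q\lesssim1+\tau_a(u),\qquad u^{q+1}\lesssim1+\Phi_a(u)\le1+u\tau_a(u). \tag{A.1}$$
For $u,v\ge0$ we put
$$B_a(u,v)=\Phi_a(u)-\Phi_a(v)-\tau_a(v)(u-v)\ge0,\qquad R_a(u)=(q+1)\Phi_a(u)-u\tau_a(u).$$
Both vanish if $q=0$. If $q\ge1$, then $R_a$ is a polynomial of degree at most $q$, and we put
$$Q_a(u,v)=(1+v)^{q-1}(u-v)^2+|u-v|^{q+1}\asymp(1+u+v)^{q-1}(u-v)^2 .$$

**Lemma A.1.** *Let $q=\beta_a\ge1$ and $\theta\in(0,1]$. There is a constant $M_\theta$ such that, for all $u,v,\ell\ge0$:*

*a) $B_a(u,v)\lesssim Q_a(u,v)\lesssim1+B_a(u,v)$;*

*b) $\ell\,|u-v|\le\theta B_a(u,v)+M_\theta(1+\ell^{1+1/q})$;*

*c) $|R_a(u)-R_a(v)|\le\theta B_a(u,v)+M_\theta(1+v)^{q-1}$.*

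**Proof.** a) Let $I$ be the interval between $u$ and $v$. Then $B_a(u,v)=\int_I\tau_a'(x)|u-x|\,dx$. Since $0\le\tau_a'(x)\lesssim(1+x)^{q-1}$, the first inequality follows.

Choose a constant $x_0$ such that $\tau'_a(x)\gtrsim(1+x)^{q-1}$ for $x\ge x_0$. If $u+v<2x_0$, then $Q_a$ is bounded. Otherwise we integrate only over the upper half of $I$. There $x\ge(u+v)/2\geq x_0$, and the integral of $|u-x|$ is at least $(u-v)^2/8$. This gives $B_a\gtrsim Q_a$.

b) This is Young's inequality [11], combined with $|u-v|^{q+1}\lesssim1+B_a(u,v)$.

c) For $u\ne v$, part a) gives
$$|R_a(u)-R_a(v)|\lesssim(1+u+v)^{q-1}|u-v|\lesssim\frac{1+B_a(u,v)}{|u-v|}.$$
If $|u-v|$ exceeds a suitable constant depending on $\theta$, the last bound gives $|R_a(u)-R_a(v)|\le\theta(1+B_a)$. Otherwise the first bound gives $|R_a(u)-R_a(v)|\le M_\theta(1+v)^{q-1}$. $\square$

We view a flow as a vector with one coordinate for each path and one for each arc. The difference of two flows then lies in the subspace
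$$W=\Big\{g\in\mathbb R^{\mathcal P}\times\mathbb R^A:\ \sum_{p\in\mathcal P_k}g_p=0\ \ \forall k,\quad g_a=\sum_{p\ni a}g_p\ \ \forall a\Big\},$$
which does not depend on the demands. For a flow $f$ and $g\in W$ we write
$$\langle\tau(f),g\rangle=\sum_a\tau_a(f_a)g_a=\sum_p\tau_p(f)g_p .$$

**Lemma A.2** (cf. [14]). *There is a finite set $\mathcal G\subset W\setminus\{0\}$ such that every $v\in W$ can be written as $v=\sum_{g\in\mathcal G}c_gg$ with $c_g\ge0$ and the following property. If $c_g>0$ and $g_e\ne0$ for some $e\in\mathcal P\cup A$, then $v_e$ has the sign of $g_e$, and $c_g\lesssim|v_e|$.*

**Proof.** The intersection of $W$ with a closed orthant is a polyhedral cone, and is thus finitely generated [4]. Let $\mathcal G$ consist of generators of all these cones. Write $v$ with the generators of a cone that contains it. No cancellation occurs in any coordinate, so the signs agree and $c_g|g_e|\le|v_e|$. As $\mathcal G$ is finite, the non-zero $|g_e|$ are bounded away from $0$. $\square$

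If $g\in\mathcal G$ has a non-zero arc coordinate, let $b(g)$ be an arc of largest degree with $g_{b(g)}\ne0$, and let $q(g)$ be its degree. All other $g$ satisfy $\langle\tau(f),g\rangle=0$ and do not affect arc loads. We omit them from the sums below.

**Lemma A.3** (Bernstein's inequality, see [3, Theorem 2.10]). *Let $Z$ be a sum of independent random variables with values in $[0,\ell]$, and let $s>0$. Then $|Z-\mathbb EZ|\le\sqrt{2\ell s\,\mathbb EZ}+\ell s$ with probability at least $1-2e^{-s}$.*

### A.2 Proof of Lemma 3.1

For each $k$ fix a path $p_k\in\mathcal P_k$ of degree $\lambda_k$. Let $z$ be the atomic flow that sends all of $d_k$ along $p_k$. If $a\in p_k$, then $d_k\le L_{\lambda_k}\le L_{\beta_a}$. So $z_a\lesssim L_{\beta_a}$ on tight arcs, and $z_a=0$ on all other arcs.

**Proof of a).** By (A.1) and (2.3), we have $C(z)\lesssim S$.

Conversely, choose $k$ with $d_k^{\lambda_k+1}=S$, so that $d_k\ge1$. Every flow sends at least $d_k/|\mathcal P|$ along some path of $\mathcal P_k$, and this path contains an arc $a$ with $\beta_a\ge\lambda_k$. Since $\tau_a(u)\gtrsim u^{\beta_a}$ for $u\ge1/|\mathcal P|$, the flow costs $\gtrsim d_k^{\lambda_k+1}=S$.

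**Proof of b).** We have $\Phi(y)\le\Phi(z)\le C(z)\lesssim S$, so $y_a^{\beta_a+1}\lesssim S$ by (A.1). Together with $y_a\le T$, this proves both claims for tight arcs. In particular, $\tau_{p_k}(y)\lesssim D^\lambda$ for all $k$.

Now let $a$ be non-tight. If $y_a>0$, then $a$ lies on a cheapest path of some pair $k$, so $\tau_a(y_a)\le\tau_{p_k}(y)\lesssim D^\lambda$. If $y_a=0$, then $\tau_a(y_a)$ is a constant.

**Proof of c).** We apply (2.1) with $p=p_k$, use $d_{k,i}\le z_a$ for $a\in p_k$, multiply by $d_{k,i}$, and sum over all agents. By (A.1) and Young's inequality,
$$\mathbb E\,C(f)\le\sum_az_a\,\mathbb E\,\tau_a(f_a+z_a)\le MS+M\sum_az_a\,\mathbb Ef_a^{\beta_a}\le M'S+\tfrac12\mathbb E\,C(f).$$
Hence $\mathbb E\,C(f)\lesssim S$, and so $\mathbb E(1+f_a)^{\beta_a+1}\lesssim S$. As $f_a\le T$, this is the claim for $j=\beta_a+1$. Jensen's inequality gives it for smaller $j$.

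**Proof of d).** If $\lambda=\beta$, take $h=y$. Otherwise let $q$ be the smallest element of $\mathcal B$ above $\lambda$. By b) and (A.1), non-tight arcs have $y_a\lesssim D^{\lambda/q}$. So the total flow $m$ of $y$ on non-tight paths satisfies $m\lesssim D^{\lambda/q}\le D$.

We obtain $h$ by moving this flow to the respective paths $p_k$. Non-tight arcs then have $h_a=0$. Tight arcs have $h_a\le y_a+m\lesssim L_{\beta_a}$, and hence $\tau_a(h_a)\lesssim D^\lambda$. Therefore
$$\Psi(h)\le\sum_{a\text{ tight}}m\,\tau_a(h_a)\lesssim D^{\lambda(1+1/q)}\le\varepsilon S .\qquad\square$$

### A.3 Proof of Lemma 3.2

Put $V=\langle\tau(y),f-y\rangle$ and $B=\sum_aB_a(f_a,y_a)$. Then $V\geq0$, $B\ge0$ and $\Psi(f)=V+B$. Since $u\tau_a(u)=(\beta_a+1)\Phi_a(u)-R_a(u)$, we have
$$C(f)-C(y)=\sum_a(\beta_a+1)\tau_a(y_a)(f_a-y_a)+\sum_a(\beta_a+1)B_a(f_a,y_a)-\sum_a\big(R_a(f_a)-R_a(y_a)\big). \tag{A.2}$$
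The second sum lies between $B$ and $(\beta+1)B$.

**Step I: The third sum.** If $1\le\beta_a\le\lambda$, then Lemma 3.1b and (2.3) give
$$(1+y_a)^{\beta_a-1}\lesssim L_{\beta_a}^{\beta_a-1}\le D^{\lambda-1}\le\varepsilon S.$$
If $\beta_a>\lambda$, then $(1+y_a)^{\beta_a-1}\lesssim1+\tau_a(y_a)\lesssim D^\lambda\le\varepsilon S$, by the term $(r,q)=(\lambda,\beta_a)$ in (2.4). By Lemma A.1c, the third sum thus has absolute value at most $\frac14B+M\varepsilon S$.

**Step II: Decomposing the first sum.** Write $f-y=\sum_gc_gg$ as in Lemma A.2, and consider a term with $c_g>0$. If $g_p<0$, then $y_p>f_p\ge0$, so $p$ is a cheapest path of its O/D pair under $y$. As the path coordinates of $g$ sum to zero on each O/D pair, it follows that
$$\langle\tau(y),g\rangle\ge0. \tag{A.3}$$
The first sum in (A.2) equals
$$\sum_g(q(g)+1)\,c_g\langle\tau(y),g\rangle+\sum_g\ \sum_{a:\,\beta_a<q(g)}(\beta_a-q(g))\,c_g\,g_a\,\tau_a(y_a). \tag{A.4}$$
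We have $\sum_gc_g\langle\tau(y),g\rangle=V$. By (A.3), the first part of (A.4) therefore lies between $V$ and $(\beta+1)V$.

**Step III: The arcs of lower degree.** Consider one term of the double sum in (A.4). Put $b=b(g)$, $q=q(g)$ and $r=\min\{\beta_a,\lambda\}$. Then $r\in\mathcal B$, $r\le\lambda$ and $r<q$.

Lemma A.2 gives $c_g\lesssim|f_b-y_b|$, and Lemma 3.1b gives $\tau_a(y_a)\lesssim L_r^r$. By Lemma A.1b, the absolute value of the term is at most
$$ML_r^r|f_b-y_b|\le\theta B_b(f_b,y_b)+M'_\theta\big(1+L_r^{r(1+1/q)}\big)\le\theta B+2M'_\theta\,\varepsilon S .$$
There are at most $|\mathcal G||A|$ terms. With $\theta=1/(4|\mathcal G||A|)$, the double sum has absolute value at most $\frac14B+M\varepsilon S$.

Steps I–III together give
$$V+\tfrac12B-M\varepsilon S\le C(f)-C(y)\le(\beta+1)(V+B)+\tfrac12B+M\varepsilon S,$$
which implies the lemma. $\square$

### A.4 Proof of Lemma 3.3

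Let $h$ be the flow of Lemma 3.1d. By the definition of $B_a$,
$$\Psi(f)=\Psi(h)+\langle\tau(f),f-h\rangle-\sum_aB_a(h_a,f_a). \tag{A.5}$$
If $\lambda\ge1$ and $\delta>1$, then a) and b) follow from $\mathbb E\,\Psi(f)\le\mathbb E\,C(f)\lesssim S$. In these two parts we may thus assume that $\lambda=0$ or $w\le D$. Lemma 3.1c then gives, for every tight arc with $\beta_a\ge1$,
$$\mathbb E\big[\tau_a(f_a+w)-\tau_a(f_a)\big]\lesssim w\,\mathbb E(1+f_a+w)^{\beta_a-1}\lesssim wL_{\beta_a}^{\beta_a-1}. \tag{A.6}$$
For constant arcs the left-hand side is zero.

**Proof of a).** We multiply (2.1) by $d_{k,i}h_p/d_k$ and sum over $k$, $i$ and $p\in\mathcal P_k$. This gives $\mathbb E\,C(f)\le\sum_ah_a\,\mathbb E\,\tau_a(f_a+w)$. Since $h$ uses only tight arcs, (A.6) and (2.3) yield
$$\mathbb E\langle\tau(f),f-h\rangle\lesssim\sum_{a:\,1\le\beta_a\le\lambda}wL_{\beta_a}^{\beta_a}\lesssim wD^\lambda=\delta S .$$
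The sum is empty if $\lambda=0$. Now (A.5) and $\Psi(h)\lesssim\varepsilon S$ prove a).

**Proof of b).** Write $f-h=\sum_gc_gg$ as in Lemma A.2, and consider a term with $c_g>0$. Paths with $g_p>0$ have $f_p>0$. Paths with $g_p<0$ have $c_g\lesssim h_p-f_p\le h_p$, and so they are tight.

Let $r\le\lambda$ be the largest degree of a path with $g_p<0$. Such a path contains an arc $a$ of degree $r$, so
$$c_g\lesssim h_a\lesssim L_r. \tag{A.7}$$

Let $p,p'\in\mathcal P_k$ with $g_p>0>g_{p'}$. Some agent uses $p$ in $f$, so (2.1) gives $\tau_p(f)\le\sum_{a\in p'}\tau_a(f_a+w)$. If $r=0$, this says $\tau_p(f)\le\tau_{p'}(f)$. Then $\langle\tau(f),g\rangle\le0$, and we may ignore $g$.

If $r\ge1$, then (A.6) and (2.3) give $\tau_p(f)-\tau_{p'}(f)\lesssim wL_r^{r-1}$. The positive and the negative path coordinates of $g$ have equal total size on each O/D pair. Hence
$$\langle\tau(f),g\rangle\lesssim wL_r^{r-1}\le wD^{\lambda-1}. \tag{A.8}$$
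We distinguish three cases.

*Case I: $q(g)\ge\lambda$.* Put $b=b(g)$, so that $c_g\lesssim|f_b-h_b|$. Note that $(wD^{\lambda-1})^{1+1/\lambda}=\delta^{1+1/\lambda}S$, and that $\ell^{1+1/q(g)}\le1+\ell^{1+1/\lambda}$ for all $\ell\geq0$. So (A.8) and Lemma A.1b with $\theta=1/|\mathcal G|$ give
$$c_g\langle\tau(f),g\rangle\le\frac{B_b(h_b,f_b)}{|\mathcal G|}+M\big(1+\delta^{1+1/\lambda}S\big).$$

*Case II: $q(g)<\lambda$ and $r=\lambda$.* All arcs with $g_a\ne0$ have degree at most $\mu$. By Lemma 3.1c and (2.3), we thus have $\langle\tau(f),g\rangle\lesssim L_\mu^\mu$. With (A.7) and (A.8),
$$c_g\langle\tau(f),g\rangle\lesssim D\min\{wD^{\lambda-1},L_\mu^\mu\}=\min\{\delta,\zeta\}S .$$

*Case III: $q(g)<\lambda$ and $r<\lambda$.* By (A.7) and (A.8), $c_g\langle\tau(f),g\rangle\lesssim wL_r^r\le wL_\mu^\mu$. Since $L_\mu^\mu\le D^\lambda$ and $w\le D$, this is again at most $\min\{\delta,\zeta\}S$.

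We sum over $g$ and insert the result into (A.5). The terms $B_b(h_b,f_b)/|\mathcal G|$ are absorbed by the last sum there. As $1\le\varepsilon S$ and $\Psi(h)\lesssim\varepsilon S$, this proves b).

**Proof of c).** As in Appendix A.3, we write $\Psi(f)=V+\sum_aB_a(f_a,y_a)$ and bound the two parts separately.

We have
$$V=\sum_{k,i}d_{k,i}\Big(\tau_{p_{k,i}}(y)-\min_{p\in\mathcal P_k}\tau_p(y)\Big).$$
The summands are independent and lie in $[0,M\delta S]$ by Lemma 3.1b. Moreover, $\mathbb EV\le\mathbb E\,\Psi(f)$. By Lemma A.3, with probability at least $1-2e^{-s}$,
$$V\lesssim\mathbb E\,\Psi(f)+s\,\delta S. \tag{A.9}$$

Now fix an arc $a$ of degree $q\ge1$. Put $\bar f=\mathbb Ef$ and $Y=D^{\lambda/q}\ge1$. Let $w_a\le w$ be the largest demand of an agent who uses $a$ with positive probability, and let $w_a=0$ if there is none. We claim that
$$y_a,\ \bar f_a,\ w_a\ \lesssim\ Y. \tag{A.10}$$
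For $y_a$ this follows from Lemma 3.1b and (A.1).

For the other two bounds, let agent $i$ of pair $k$ use $a$ with positive probability, and let $f_a^{-i}$ be the load of the other agents on $a$. Every path in the support of $i$ is a best response. Comparing with $p_k$ and using Lemma 3.1c, we obtain
$$\mathbb E\,\tau_a(d_{k,i}+f_a^{-i})\le\sum_{b\in p_k}\mathbb E\,\tau_b(f_b+z_b)\lesssim D^\lambda .$$
By (A.1) and Jensen's inequality, $d_{k,i}+\mathbb Ef_a^{-i}\lesssim Y$. The left-hand side is at least $d_{k,i}$ and at least $\bar f_a$. This proves (A.10).

By Lemma A.3 and (A.10), we have $|f_a-\bar f_a|\lesssim s\sqrt{w_aY}$ with probability at least $1-2e^{-s}$. On this event, Lemma A.1a gives
$$\begin{aligned}B_a(f_a,y_a)&\lesssim Q_a(\bar f_a,y_a)+(1+y_a)^{q-1}(f_a-\bar f_a)^2+|f_a-\bar f_a|^{q+1}\\&\lesssim1+B_a(\bar f_a,y_a)+s^{q+1}w_aY^q\\&\le1+\mathbb E\,\Psi(f)+s^{\beta+1}\delta S .\end{aligned}$$
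In the last step we used $B_a(\bar f_a,y_a)\le\Psi(\bar f)\le\mathbb E\,\Psi(f)$ and $w_aY^q\le wD^\lambda$.

A union bound over the arcs and (A.9), together with a) and $1\le\varepsilon S$, proves c). $\square$
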